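\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{Decentralized Learning of Sparse Gaussian Graphical Models from Ill-Conditioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many bits $d$ sensors must send so that a fusion center can recover the graph of a sparse Gaussian graphical model (GGM), when each sensor observes one variable. The number of \emph{samples} needed is known to be independent of the conditioning of the covariance matrix. We show that the number of \emph{bits} is not, even with unlimited samples, and we determine the dependence.

Let the degree be bounded, every edge have partial correlation at least $\kappa$ in magnitude, and every conditional variance be at least $1/M$. Without feedback, $\Theta(\kappa^{-2}\log d\,\log M)$ bits per sensor are necessary and sufficient. With feedback and fixed $\kappa$, the cost lies between $\Omega(\log d+\log M)$ and $\mathcal O(\log d\log\log d+\log M)$. If the partial correlations are also positive, the cost with feedback is $\Theta(\log d+\log\log M)$. Thus positivity and feedback together reduce the price of ill-conditioning exponentially, and neither does so alone. The same orders hold over binary symmetric and erasure channels.
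\end{abstract}

\begin{IEEEkeywords}
Structure learning, Gaussian graphical model, vertically distributed data, communication complexity, condition number.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a sensor network, the coordinates of one random vector are often measured at different places. Such data are called vertically distributed. No sensor can see a dependence on its own, so a fusion center (FC) has to learn the dependence graph from messages. Measurements are usually cheap and messages are not, which makes the number of transmitted bits the natural cost.

\subsection{Motivation and Literature Review}

Tavassolipour \emph{et al.} \cite{Tav1} showed that the signs of the samples suffice to learn a Gaussian tree. Hussain \cite{Hus} carried the problem over to Gaussian, erasure and binary symmetric channels. That work assumes positive correlations, so that competing edges can be ranked by correlation itself. It attributes errors to crossovers between a true edge and a nearby false one, following \cite{Tan}, and it uses knowledge about neighborhoods to shorten the list of competitors. Graphs with cycles are treated in \cite{Tav2}, under incoherence and norm conditions on the covariance.

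These guarantees deteriorate when some variable is almost determined by the others, as happens with closely spaced sensors. In centralized learning the deterioration is avoidable. Misra, Vuffray and Lokhov \cite{Mis} proved that $\mathcal O(\Delta\kappa^{-2}\log d)$ samples suffice for degree $\Delta$, whatever the condition number. Kelner \emph{et al.} \cite{Kel} gave efficient algorithms free of the condition number when the partial correlations are positive. This leaves the following problem. \textbf{Can the communication also be made independent of the conditioning, and if not, how fast must it grow?}

Rounding the samples used in \cite{Mis} costs $\mathcal O(\log d\,\log M)$ bits per sensor, and we know of no better earlier bound for the whole class. Existing converses for vertically distributed samples concern estimating or detecting correlations \cite{Had,Dag,Sah} and do not grow with $M$. Bounds that grow with the precision are known for distributed linear algebra \cite{Vem}, but their inputs are worst-case matrices rather than an unlimited stream of Gaussian samples.

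\subsection{Our Contributions}

We take the setting and the positivity assumption of \cite{Hus} beyond trees. Positivity makes correlation a usable measure of closeness on any graph. Feedback lets the sensors acquire neighborhood knowledge instead of assuming it. A crossover, repeated at every scale, gives the converse.
\begin{itemize}
\item \textbf{Without Feedback:} Theorem \ref{t1} shows that rounding every sample to full precision is optimal in $d$, $\kappa$ and $M$ simultaneously, even for positive models.
\item \textbf{With Feedback:} Theorem \ref{t2} makes the cost of ill-conditioning additive instead of multiplicative, and shows that $\Omega(\log M)$ bits remain necessary. Its bounds match when $\log M\ge\log d\log\log d$. Otherwise they differ by a factor of at most $\log\log d$, which we have not removed.
\item \textbf{Scale Descent:} For positive models, Theorem \ref{t3} attains the optimal order $\log d+\log\log M$.
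\end{itemize}

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Bits per sensor ($\Delta,\kappa$ fixed) & No feedback & Feedback\\\hline
Arbitrary signs & $\Theta(\log d\,\log M)$ & $\Omega(\log d+\log M)$\\
 & & $\mathcal O(\log d\log\log d+\log M)$\\\hline
Positive & $\Theta(\log d\,\log M)$ & $\Theta(\log d+\log\log M)$\\\hline
\end{tabular}
\end{center}

\subsection{Paper Organization and Notations}

Section II sets up the problem. Sections III and IV treat learning without and with feedback, Section V treats positive models, and Section VI adds channel noise. Section VII concludes. The lemmas are proved in the appendices.

We write $\log$ for the binary logarithm. Mutual information $I$ and divergence $\mathrm{KL}$ are in nats. The letters $c,C$ denote positive constants that may change from line to line. For a set $S$ of nodes, $\Sigma_S$ is the principal submatrix of $\Sigma$ on $S$, and $\|w\|_\Sigma^2=w^T\Sigma w$.

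\section{Preliminaries and Problem Statement}

\subsection{Gaussian Graphical Models (GGMs)}

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ have unit variances, and put $\Theta=\Sigma^{-1}$. The graph $G$ has an edge $ij$ when $\Theta_{ij}\ne0$, and $N(i)$ is the set of neighbors of $i$. The partial correlation of $i$ and $j$ is $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The variance of $X_i$ given all other variables is $\sigma_i^2=1/\Theta_{ii}$. Conditioning on those variables shows that
\begin{equation}\label{low}
\|w\|_\Sigma\ge|w_i|\,\sigma_i\qquad\text{for all }w\text{ and }i.
\end{equation}

The class $\mathcal G$ consists of the models with degree at most $\Delta$, partial correlation at least $\kappa$ in magnitude on each edge, and $\Theta_{ii}\le M$ for all $i$. Up to a factor $\Delta+1$, the number $\max_i\Theta_{ii}$ is the reciprocal of the least eigenvalue of $\Sigma$. Throughout,
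\[
d\ge4,\quad \Delta\ge3,\quad 0<\kappa\le\tfrac13,\quad M\ge\kappa^{-4},\quad s=2\Delta+1,\quad \eta=\kappa/20 .
\]

\subsection{Problem Statement}

Sensor $i$ sees coordinate $i$ of $n$ independent samples, where the protocol may choose any finite $n$. All parties know $d,\Delta,\kappa,M$ and share randomness.

\emph{Without feedback}, each sensor sends one message of a prescribed length. \emph{With feedback}, every transmitted bit is made public at no charge. The public history then determines who sends the next bit, and that bit may depend on the history. This is the usual blackboard model.

A protocol has cost $B$ if the sensors never send more than $dB$ bits in total. It must output $G$ with probability at least $0.9$ for every model in the class. The least costs without and with feedback are denoted by $B_{\rm one}(\cdot)$ and $B_{\rm fb}(\cdot)$. Computation is not charged. Our protocols abort if a step is undefined or the budget is exhausted.

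\subsection{Neighborhood Test}

All our protocols end with the following variant of the support test of \cite{Mis}.

\begin{alg}[Neighborhood test at node $i$]\label{a1}
The input is a list $\Lambda(i)$ of other nodes, and a matrix $\hat\Sigma_S$ for each $S\subseteq\{i\}\cup\Lambda(i)$ with $i\in S$ and $|S|\le s$.
\begin{enumerate}
\item Let $\Gamma(S)$ be the set of $j\in S\setminus\{i\}$ whose partial correlation with $i$, computed from $\hat\Sigma_S^{-1}$, exceeds $\kappa/2$ in magnitude.
\item Return a set $A\subseteq\Lambda(i)$ with $|A|\le\Delta$ such that $\Gamma(\{i\}\cup A\cup A')=A$ for all $A'\subseteq\Lambda(i)$ with $|A'|\le\Delta$.
\end{enumerate}
\end{alg}

\begin{lem}[Relative accuracy suffices]\label{l1}
Algorithm \ref{a1} returns $N(i)$ if $N(i)\subseteq\Lambda(i)$ and all its input matrices satisfy
\begin{equation}\label{rel}
(1-\eta)\Sigma_S\preceq\hat\Sigma_S\preceq(1+\eta)\Sigma_S .
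\end{equation}
\end{lem}
\begin{proof} See Appendix \ref{pA}. \end{proof}

\subsection{Positive Correlation Assumption}

Let $\mathcal G^+\subset\mathcal G$ be the class with positive partial correlation on every edge. On a tree this is the assumption of \cite{Hus}. Define the distance
\[
\delta_{ij}=\sqrt{\mathbb E(X_i-X_j)^2}=\sqrt{2(1-\Sigma_{ij})}.
\]
By \eqref{low}, $\delta_{ij}\ge\sigma_i\ge M^{-1/2}$ for all $j\ne i$. Positivity gives a reverse inequality along edges, a form of the conditional variance bounds in \cite{Kel}.

\begin{lem}[Neighbors are almost nearest]\label{l2}
In $\mathcal G^+$, all distances are at most $\sqrt2$, and $\delta_{ij}\le\sqrt2\,\sigma_i/\kappa$ for every edge $ij$.
\end{lem}
\begin{proof} See Appendix \ref{pA}. \end{proof}

\subsection{Related Inequalities and Noisy Search}

Besides Hoeffding's inequality we use four published results.

\emph{F1} \cite{Dav}. For $m\le n$, with probability at least $1-2e^{-\tau}$, all singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt m+\sqrt{2\tau}$ of $\sqrt n$.

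\emph{F2} \cite{Tal}. The quadratic Wasserstein distance from a law $\mu$ to the standard Gaussian law $\gamma_n$ on $\mathbb R^n$ satisfies $\mathcal W_2^2(\mu,\gamma_n)\le2\,\mathrm{KL}(\mu\|\gamma_n)$.

\emph{F3} \cite[Ch.~2]{Tsy}. A test between two equally likely laws $P,Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$.

\emph{F4} \cite{Gre}. Let $m$ coins have heads probabilities $p_1\le\dots\le p_m$, with $p_1\le\frac14\le p_m$. With $\mathcal O(\log m+\log(1/\varepsilon))$ adaptive flips one can find, with probability at least $1-\varepsilon$, an index $\ell$ such that $[p_\ell,p_{\ell+1}]$ meets $(\frac18,\frac38)$.

\section{Structure Learning without Feedback}

\subsection{Probability of a Crossover Event}

\begin{definition}[Crossover at an unknown scale]\label{d1}
Let $L_0=\lfloor\log_4(2\kappa^2M)\rfloor\ge\frac18\log M$. Draw $t$ uniformly from $\{4^{-1},\dots,4^{-L_0}\}$, and put $a=\sqrt{1-t}$ and $b=\sqrt{1-4\kappa^2t}$. Join nodes 2 and 3 by an edge of correlation $b$. Attach node 1 as a leaf, with correlation $a$, to node 2 or node 3 according to a fair coin. A \emph{crossover} occurs if the FC fails to name the correct attachment.
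\end{definition}

These models lie in $\mathcal G^+$. Indeed $1-a^2b^2\le2t$, so the squared partial correlations $a^2(1-b^2)/(1-a^2b^2)$ and $b^2(1-a^2)/(1-a^2b^2)$ are at least $\kappa^2$. The largest diagonal entry of $\Theta$ is
\[
\frac{1-a^2b^2}{(1-a^2)(1-b^2)}\le\frac1{2\kappa^2t}\le M .
\]

\begin{lem}[The probability of a crossover event]\label{l3}
Let sensor 1 send $k$ bits without feedback. For every $n$, a crossover has probability at least $\frac14\exp(-6\kappa^2k/L_0)$, even if the FC is given $t$ and all data of sensors 2 and 3.
\end{lem}
\begin{proof} See Appendix \ref{pB}. \end{proof}

\begin{rem}
The data of sensor 1 say nothing about $t$. The proof shows that the information useful at different scales adds up, so the sensor has to divide its bits among the $L_0$ scales.
\end{rem}

\subsection{Cost of Correct Recovery}

\begin{thm}[Cost without feedback]\label{t1}
With constants depending only on $\Delta$,
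\[
c\,\kappa^{-2}\log d\,\log M\le B_{\rm one}(\mathcal G^+)\le B_{\rm one}(\mathcal G)\le C\kappa^{-2}\log d\,\log M .
\]
\end{thm}
\begin{proof}
Take $m=\lfloor d/3\rfloor$ independent copies of Definition \ref{d1}, and leave any remaining nodes isolated. Fix the randomness of the protocol so that it succeeds with probability at least $0.9$ under this prior. Give the FC the extra information of Lemma \ref{l3} in every copy.

The copies remain independent given the observations, so deciding them separately is optimal. Their first sensors send at most $dB/m\le5B$ bits on average. Lemma \ref{l3} and Jensen's inequality give
\[
0.9\le\exp\Big(-\frac m4e^{-30\kappa^2B/L_0}\Big).
\]
Hence $30\kappa^2B\ge L_0\ln(2m)$, which is the lower bound.

For the upper bound let $\mathbf X$ be the $n\times d$ data matrix, with $n=\lceil C\eta^{-2}\log d\rceil$. By F1 and a union bound over supports, with probability at least $0.95$ we have $\|\mathbf Xw\|/\sqrt n\in(1\pm\eta/8)\|w\|_\Sigma$ for all $s$-sparse $w$.

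Each sensor rounds its entries to multiples of $q=\eta/(8s\sqrt M)$. By \eqref{low}, this changes $\|\mathbf Xw\|/\sqrt n$ by at most $q\|w\|_1\le\frac\eta8\|w\|_\Sigma$. The rounded sample covariance therefore satisfies \eqref{rel}, and Lemma \ref{l1} applies with full lists. Each column of $\mathbf X$ has norm at most $2\sqrt n$ on this event, so its rounded version takes at most $(C/q)^n$ values. Sending it costs $\mathcal O(n\log M)$ bits.
\end{proof}

\section{Structure Learning with Feedback}

\subsection{Probability of a Crossover Event}

\begin{lem}[Reduction to one block]\label{l4}
Suppose a protocol with feedback has cost $B$ on $\mathcal G$ or on $\mathcal G^+$. Then $B\ge c\log d$. Moreover, for any prior on three-node models, or on four-node models, obeying the constraints of that class, some deterministic protocol with feedback uses at most $80B$ bits in total and errs with probability at most $0.2$.
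\end{lem}
\begin{proof} See Appendix \ref{pC}. \end{proof}

With feedback, the scale in Definition \ref{d1} can be found by bisection. We therefore need a harder example, in which the variables are almost linearly dependent and the coefficients of the dependence are unknown.

\begin{definition}[Crossover near an unknown plane]\label{d2}
Let $\alpha>0$ be a small absolute constant and $\epsilon^2=10/M$. For $i=1,\dots,4$, draw $\phi_i$ independently and uniformly from $[i\pi/8-\alpha,\,i\pi/8+\alpha]$. With independent standard Gaussians $Z_1,Z_2,N_1,\dots,N_4$, put $\xi(\phi)=Z_1\cos\phi+Z_2\sin\phi$. A fair coin selects $J=\{1,2\}$ or $J=\{3,4\}$, and
\[
X_i=\sqrt{1-\epsilon^2}\,\xi(\phi_i)+\epsilon N_i\quad(i\in J),\qquad X_i=\xi(\phi_i)\quad(i\notin J).
\]
The angles and $J$ are drawn once and are common to all samples.
\end{definition}

\begin{lem}[The probability of a crossover event with feedback]\label{l5}
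If $M$ exceeds an absolute constant, these models obey the constraints of $\mathcal G$, and $J$ is their only non-edge. For every $n$, a deterministic $k$-bit protocol with feedback misidentifies $J$ with probability at least $\frac12-C2^kM^{-1/4}$.
\end{lem}
\begin{proof} See Appendix \ref{pC}. \end{proof}

\begin{rem}
All ordinary correlations in Definition \ref{d2} are positive. On graphs with cycles, the saving of Section V thus requires a condition on the \emph{partial} correlations.
\end{rem}

\subsection{Cost of Correct Recovery}

Our protocol improves a crude description of $\Sigma$ in rounds, as recursive preconditioning does in private estimation \cite{Kam}. A \emph{description with distortion $D$} is a public Euclidean norm $\|\cdot\|_S$ for each set $S$ of at most $s$ nodes, such that
\[
\|w\|_\Sigma\le\|w\|_S\le D\|w\|_\Sigma\qquad\text{for all }w\text{ supported on }S .
\]
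There are of order $d^s$ such sets, but $2d$ sparse linear forms serve all of them. We choose these forms as a volumetric spanner \cite{Haz,Bha}, and transmit each by a linear hash in the manner of K\"orner and Marton \cite{Kor}.

\begin{lem}[One round]\label{l6}
Suppose a description with distortion $D$ is available. Let $\tau\ge1$ and $0<\zeta\le1$, and let $\mathbf X$ hold $n$ fresh samples. Then at most $2ds$ messages, of $C(n\log(2D/\zeta)+\tau)$ bits each, yield public linear maps $\mathbf A_S$ such that
\[
\|\mathbf A_Sw-\mathbf Xw\|\le\zeta\sqrt n\,\|w\|_\Sigma
\]
for all $|S|\le s$ and all $w$ supported on $S$, except with probability $Cd^se^{-\tau}$. The constants depend only on $\Delta$.
\end{lem}
\begin{proof} See Appendix \ref{pD}. \end{proof}

\begin{thm}[Cost with feedback]\label{t2}
With constants depending only on $\Delta$ and $\kappa$,
\[
c(\log d+\log M)\le B_{\rm fb}(\mathcal G)\le C(\log d\log\log d+\log M).
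\]
\end{thm}
\begin{proof}
Lemmas \ref{l4} and \ref{l5} give $B\ge c\log d$ and $80B\ge\frac14\log M-C$. Together these imply the lower bound.

For the upper bound put $\tau=C\log d$ with $C$ large. Consider a standard Gaussian matrix with $n\ge2s$ rows and at most $s$ columns. The squared distance from a column to the span of the others is $\chi^2_k$ with $k\ge n/2$. Moreover $\Pr(\chi^2_k\le xk)\le(ex)^{k/2}$ for $x<1$, and the least singular value is at least $s^{-1/2}$ times the least of these distances. Take $x=e^{-1-2\tau/k}$, and use F1 for the largest singular value. After whitening on each support, we obtain, except with probability $Cd^se^{-\tau}$,
\[
\lambda_n^{-1}\|w\|_\Sigma\le\|\mathbf Xw\|/\sqrt n\le\lambda_n\|w\|_\Sigma,\qquad\lambda_n=Ce^{2\tau/n},
\]
for all $s$-sparse $w$. Apply Lemma \ref{l6} with $\zeta=1/(2\lambda_n)$. The norms $2\lambda_n\|\mathbf A_Sw\|/\sqrt n$ then form a description with distortion $4\lambda_n^2$.

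Start from $\|w\|_S=\sqrt s\,\|w\|$, which has distortion $s\sqrt M$ by \eqref{low}. Run rounds with $n=2s,4s,8s,\dots$, stopping after the first round with $n\ge\tau$. The first round costs $\mathcal O(\log M+\tau)$ bits per sensor. Each later round costs
\[
\mathcal O\big(n\log(16\lambda_{n/2}^2\lambda_n)+\tau\big)=\mathcal O(n+\tau)=\mathcal O(\tau).
\]
After these $\mathcal O(\log\tau)$ rounds the distortion is a constant.

Run one more round with $n=\lceil C\eta^{-2}\tau\rceil$ and $\zeta=\eta/8$, at cost $\mathcal O(\tau)$. By F1, the matrices $\mathbf A_S^T\mathbf A_S/n$ satisfy \eqref{rel}, so Lemma \ref{l1} recovers $G$. The total failure probability is $\mathcal O(d^se^{-\tau}\log\tau)\le0.05$.
\end{proof}

\section{Scale Descent for Positive Models}

\noindent\textbf{Neighborhood Knowledge:} By Lemma \ref{l2}, all neighbors of node $i$ lie at distance of order $\sigma_i$. Knowing each $\sigma_i$ within a constant factor therefore tells the FC which nodes compete for an edge, and at what resolution to compare them. This knowledge amounts to about $\log\log M$ bits per node. The difficulty is to obtain it before any neighbor is known.

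\noindent\textbf{Sketches:} Put $r_\ell=2^{-\ell}/8$ and $L=\lceil\frac12\log M\rceil$. The \emph{level-$\ell$ bit} of a sample at sensor $i$ is $\operatorname{sign}\sin(X_i/r_\ell+\psi)$, where $\psi$ is a public uniform phase drawn independently for each sample. This periodic version of the sign method is the universal quantizer of \cite{Bou}. By the Fourier series of the square wave, the bits of sensors $i$ and $j$ have correlation $g(\delta_{ij}/r_\ell)$, where
\[
g(x)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}k^{-2}e^{-k^2x^2/2}.
\]
This function is continuous and decreases strictly from 1 to 0.

Fix constants $K\ge10$ and $0<\gamma\le0.1$, to be chosen later. A \emph{level-$\ell$ sketch} consists of the level-$\ell$ bits of the first $C\log(dL)$ samples. Given two sketches, clip their empirical correlation to $[g(K),1]$ and apply $g^{-1}$ to obtain $\hat\delta^\ell_{ij}$. By Hoeffding's inequality and the uniform continuity of $g^{-1}$ on this interval, for $C=C(K,\gamma)$ the event
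\begin{equation}\label{good}
\big|\hat\delta^\ell_{ij}-\min(\delta_{ij}/r_\ell,K)\big|\le\gamma\qquad\text{for all }i,j\text{ and }0\le\ell\le L
\end{equation}
has probability at least $0.99$. Once $j$ has \emph{posted} a sketch, that is, transmitted it, every sensor $i$ can compute $\hat\delta^\ell_{ij}$ without sending anything.

\begin{alg}[Scale Descent]\label{a2}\leavevmode
\begin{enumerate}
\item \emph{Groups.} The sensors act in turn. If a posted level-0 sketch has $\hat\delta^0_{ij}\le1$, sensor $i$ names one such $j$ as its center. Otherwise it posts its level-0 sketch and is its own center. Link each node to its center, and link centers with $\hat\delta^0\le4$. The connected components of these links are the groups. A node alone in its group gets $\ell_i=0$. Every other group performs Steps 2 and 3 separately.
\item \emph{Starting level.} Choose a leader. Each other member runs F4 with the leader on fresh samples, with $\varepsilon=1/(100d)$. The coins are the levels $-C\le\ell\le L+C$, and a flip is heads if the two level-$\ell$ bits differ. Let $\ell_0$ be the least index returned, clipped to $[0,L]$.
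\item \emph{Descent.} Put all members in a queue, at level $\ell_0$. Run the node at the head of the queue until it rests, and repeat until the queue is empty. At level $\ell$, the running node $i$ examines the level-$\ell$ sketches that other members have posted during this step.
\begin{enumerate}
\item If one has $\hat\delta^\ell_{ij}\le1$, node $i$ wakes every node $j$ that rests at level $\ell$ and has $\hat\delta^\ell_{ij}\le1$. Those nodes rejoin the queue at level $\ell+1$. Node $i$ moves to level $\ell+1$.
\item Otherwise $i$ posts its level-$\ell$ sketch. It moves to level $\ell+1$ if some examined sketch has $\hat\delta^\ell_{ij}\le3$, and rests at level $\ell$ if none does.
\end{enumerate}
Only postings, wake-ups and rests are announced, with their levels. Output the final resting level $\ell_i$ of each node.
\end{enumerate}
\end{alg}

\noindent\textbf{Analysis of Algorithm \ref{a2}:} Step 3 builds a hierarchy of nets, as in proximity search \cite{Kra}. For an arbitrary set of points it could post of order $dL$ sketches. Positivity rules this out.

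\begin{lem}[Scales at linear cost]\label{l7}
Suppose the model is in $\mathcal G^+$, event \eqref{good} holds, and all searches in Step 2 succeed. Then Algorithm \ref{a2} posts at most $Cd/\kappa$ sketches and returns levels in $[0,L]$ with
\begin{equation}\label{scale}
c\kappa\,r_{\ell_i}\le\sigma_i\le Cr_{\ell_i}\qquad\text{for all }i .
\end{equation}
Here $c$ and $C$ are absolute.
\end{lem}
\begin{proof} See Appendix \ref{pE}. \end{proof}

\begin{thm}[Cost with feedback for positive models]\label{t3}
With constants depending only on $\Delta$ and $\kappa$,
\[
c(\log d+\log\log M)\le B_{\rm fb}(\mathcal G^+)\le C(\log d+\log\log M).
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{l4} to Definition \ref{d1}. The resulting protocol tree has fewer than $2^{80B}$ internal vertices. Sensor 1 can send, in one message, the bit it would send at each of its vertices. An FC holding the other data can then run the protocol alone. Lemma \ref{l3} gives $\frac14\exp(-6\kappa^22^{80B}/L_0)\le0.2$, so $2^{80B}\ge L_0/3$. With $B\ge c\log d$, this proves the lower bound.

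For the upper bound run Algorithm \ref{a2}. The hypotheses of Lemma \ref{l7} hold with probability at least $0.98$. Each wake-up ends a rest, and each rest follows a posting. Hence there are $\mathcal O(d)$ announcements and searches, each of $\mathcal O(\log d+\log L)$ bits.

For an edge $ij$ we have $\sigma_j\le\delta_{ij}\le\sqrt2\sigma_i/\kappa$, and the same with $i,j$ exchanged. By \eqref{scale}, there are $h$ and $K_1$, depending only on $\kappa$, such that $|\ell_i-\ell_j|\le h$ and $\delta_{ij}\le K_1r_{\ell_i}$ on all edges. Set $K=2K_1+10$. Let each node post its sketches at the levels of $[0,L]$ within $h$ of its own. The FC forms
\[
\Lambda(i)=\{j\ne i:\ |\ell_j-\ell_i|\le h,\ \hat\delta^{\ell_i}_{ij}\le K_1+1\}\supseteq N(i).
\]

Write $r=r_{\ell_i}$. Any two nodes $j,k$ of $\{i\}\cup\Lambda(i)$ are within distance $Kr$. So $\hat\Sigma_{jk}=1-\frac12(r\hat\delta^{\ell_i}_{jk})^2$ is within $2K\gamma r^2$ of $\Sigma_{jk}$. All these nodes have $\sigma_j\ge c\kappa2^{-h}r$. For $w$ supported on at most $s$ of them, \eqref{low} gives
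\[
|w^T(\hat\Sigma-\Sigma)w|\le2K\gamma r^2s^2\|w\|_\infty^2\le\frac{2K\gamma s^24^h}{c^2\kappa^2}\,\|w\|_\Sigma^2 .
\]
A small enough $\gamma=\gamma(\Delta,\kappa)$ yields \eqref{rel}, and Lemma \ref{l1} recovers $G$.
\end{proof}

\begin{rem}
Doubly logarithmic terms also occur in the comparison of two integers \cite{Nis} and in the compression of a known Euclidean metric \cite{Ind}. In our problem no party knows the metric.
\end{rem}

\noindent\textbf{Example 1 (Comparison of the three costs):} Fix $\Delta$ and $\kappa$, and let $M=2^d$. A centralized learner needs $\mathcal O(\log d)$ samples. The sensors need $\Theta(d\log d)$ bits each without feedback, $\Theta(d)$ with feedback, and $\Theta(\log d)$ with feedback and positivity.

\section{Structure Learning in Noisy Communication}

\begin{cor}[Noisy links]
Let the sensors reach the FC through independent copies of a fixed binary symmetric or binary erasure channel of positive capacity. In the feedback model, let the channel outputs be public. Then Theorems \ref{t1}--\ref{t3} hold for the number of channel uses per sensor, with constants that also depend on the channel.
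\end{cor}
\begin{proof}
A sensor can simulate the channel and send its output in two bits, so the lower bounds carry over.

Apart from Step 2 of Algorithm \ref{a2}, each of our protocols has $\mathcal O(d\log\log d)$ messages. They can be padded to publicly known lengths of at least $\log d$ without changing the order of the cost. Block codes of a small constant rate then deliver all of them with probability at least $0.99$.

In Step 2, repeat each bit a constant number of times and decide by majority, breaking ties at random. This gives a symmetric error of probability at most $0.01$. It multiplies $g$ by a constant in $[0.96,1]$, which Appendix \ref{pE} allows for.
\end{proof}

The upper bounds also hold over a Gaussian channel of fixed signal-to-noise ratio, since antipodal signaling with hard decisions makes it binary symmetric.

\section{Conclusion}

Ill-conditioning costs no samples in Gaussian structure learning, but it does cost bits when the variables are held by different sensors. The cost is a factor $\log M$ without feedback, an additive $\log M$ with feedback, and an additive $\log\log M$ with feedback and positive partial correlations. Two matters remain open for protocols with feedback: the factor $\log\log d$ in Theorem \ref{t2}, and the optimal dependence on $\Delta$ and $\kappa$.

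\appendices

\section{Proofs of Lemma \ref{l1} and Lemma \ref{l2}}\label{pA}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $S\supseteq\{i\}\cup N(i)$ and $\Omega=\Sigma_S^{-1}$. The matrix $\Omega$ is a Schur complement of $\Theta$, and row $i$ of $\Theta$ vanishes outside $S$. Hence $\Omega_{ij}=\Theta_{ij}$ and $\Omega_{jj}\le\Theta_{jj}$ for $j\in S$. The partial correlation of $i$ and $j$ within $S$ is thus zero for non-neighbors and at least $\kappa$ in magnitude for neighbors.

By \eqref{rel}, $\hat\Omega=\hat\Sigma_S^{-1}$ lies between $(1-2\eta)\Omega$ and $(1+2\eta)\Omega$. Therefore $|\hat\Omega_{jk}-\Omega_{jk}|\le2\eta\sqrt{\Omega_{jj}\Omega_{kk}}$. The estimated magnitude is at most $2\eta/(1-2\eta)<\kappa/2$ for non-neighbors and at least $(\kappa-2\eta)/(1+2\eta)>\kappa/2$ for neighbors. So $\Gamma(S)=N(i)$. Consequently $A=N(i)$ passes the test, and every other $A$ fails at $A'=N(i)$.
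\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus $\Sigma_{ij}\ge0$ and $\delta_{ij}\le\sqrt2$.

For an edge $ij$, delete row and column $j$ from $\Theta$ and let $H$ be the inverse of what remains. It is entrywise nonnegative, and $H_{ii}=\mathrm{Var}(X_i\mid X_j)=1-\Sigma_{ij}^2$. Positivity of the Schur complement gives
\[
\Theta_{jj}>\sum_{u,v\ne j}\Theta_{ju}H_{uv}\Theta_{vj}\ge\Theta_{ij}^2H_{ii}\ge\kappa^2\Theta_{ii}\Theta_{jj}H_{ii},
\]
because every term of the sum is nonnegative. Hence $\delta_{ij}^2\le2(1-\Sigma_{ij}^2)\le2\sigma_i^2/\kappa^2$.
\end{proof}

\section{Proof of Lemma \ref{l3}}\label{pB}

\begin{proof}
We may fix the randomness of the protocol. Let $Y$ be the message. Gaussian variables below stand for vectors of $n$ independent copies. With independent standard Gaussian noise $N$, define
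\[
F(x)=I\big(Y;\sqrt{1-x}\,X_1+\sqrt x\,N\big),\qquad0\le x\le1 .
\]
This function does not depend on $t$ or on the attachment. It is nonincreasing by data processing, and $0\le F\le k\ln2$.

Fix $t$, and let $P_+$ and $P_-$ be the laws of $(Y,X_2,X_3)$ when node 1 is attached to 2 and to 3. The variables
\[
U=\frac{X_2+X_3}{\sqrt{2(1+b)}},\qquad V=\frac{X_2-X_3}{\sqrt{2(1-b)}}
\]
are independent standard Gaussians. Subdivide the edge at node 1 by a standard Gaussian $Z$ with correlation $\sqrt a$ to each end. Then $Y-X_1-Z-(U,V)$ is a Markov chain, and
\[
Z=uU\pm vV+\sqrt{1-a}\,N',\qquad u^2=\tfrac12a(1+b),\quad v^2=\tfrac12a(1-b),
\]
where $N'$ is standard and independent of $(U,V)$.

Put $W=(Z-uU)/\sqrt{1-u^2}$ and $r=v/\sqrt{1-u^2}$. The variable $W$ is standard and independent of $U$. The law of $(Y,W,U)$ is the same under both attachments. Given this triple, $V$ has law $\mathcal N(\pm rW,(1-r^2)I_n)$. Since $b\ge a$,
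\[
\frac{r^2}{1-r^2}=\frac{a(1-b)}{2(1-a)}\le\frac{1-b^2}{2(1-a^2)}=2\kappa^2 .
\]

We now use a transport argument of the kind in \cite{Pol}. Let $\mu$ and $\check\mu$ be the conditional laws of $W$ and $-W$ given $(Y,U)$. Couple them optimally. Joint convexity of divergence gives
\[
\mathrm{KL}(P_+\|P_-)\le\frac{r^2}{2(1-r^2)}\,\mathbb E\,\mathcal W_2^2(\mu,\check\mu).
\]
As $\gamma_n$ is symmetric, $\mathcal W_2(\mu,\check\mu)\le2\mathcal W_2(\mu,\gamma_n)$. By F2,
\[
\mathrm{KL}(P_+\|P_-)\le8\kappa^2\,\mathbb E\,\mathrm{KL}(\mu\|\gamma_n)=8\kappa^2I(Y;Z\mid U)=8\kappa^2\big(I(Y;Z)-I(Y;U)\big).
\]

The squared correlation of $Z$ with $X_1$ is $a\le1-t/2$. That of $U$ is $a^2(1+b)/2\ge a^2b^2\ge1-2t$. Therefore
\[
\mathrm{KL}(P_+\|P_-)\le8\kappa^2\big(F(t/2)-F(2t)\big).
\]
The right side telescopes over $t=4^{-1},\dots,4^{-L_0}$. Its average is at most $8\kappa^2k\ln2/L_0\le6\kappa^2k/L_0$. Now apply F3 at each $t$, followed by Jensen's inequality.
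\end{proof}

\section{Proofs of Lemma \ref{l4} and Lemma \ref{l5}}\label{pC}

\begin{proof}[Proof of Lemma \ref{l4}]
Take a uniformly random perfect matching between two fixed sets of $\lfloor d/2\rfloor$ nodes, with correlation $\frac12$ on each edge. These models are in $\mathcal G^+$. Once its randomness is fixed, a protocol has at most $2^{dB}$ outputs. So $2^{dB}\ge0.9\lfloor d/2\rfloor!$, which gives $B\ge c\log d$.

Next, place at least $d/8$ independent blocks drawn from the given prior, and leave the other nodes isolated. The sensors of some block send at most $8B$ bits in expectation. They can simulate the models and data of all other sensors from shared randomness, and the simulated messages need not be sent. Stop if the block is about to exceed $80B$ bits. By Markov's inequality this adds at most $0.1$ to the error. Finally, fix the randomness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
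\textbf{Part 1 (the models).} By the reflection $i\mapsto5-i$, it suffices to treat $J=\{3,4\}$. The pair $(X_1,X_2)$ determines $(Z_1,Z_2)$, so $X_3$ and $X_4$ are independent given it, and $\Theta_{34}=0$.

Put $\beta=2\cos(\pi/8)$. At the central angles, $\xi(\phi_3)=\beta X_2-X_1$ and $\xi(\phi_4)=(\beta^2-1)X_2-\beta X_1$. Hence, as $\alpha,\epsilon\to0$,
\[
\epsilon^2\Theta\longrightarrow yy^T+zz^T,\qquad y=(1,-\beta,1,0)^T,\quad z=(\beta,1-\beta^2,0,1)^T,
\]
uniformly in the angles. The limit has diagonal entries below $9.3$. Its five other partial correlations have magnitude at least $(3+\sqrt2)^{-1/2}>0.47$. This proves the first claim for small $\alpha$ and large $M$.

\textbf{Part 2 (the transcripts).} We use the smoothing effect of averaging over a random subspace, a device also used in \cite{Kla}. Regard $Z_1,Z_2$ and $\xi(\phi)$ as vectors in $\mathbb R^n$. For $f\in L^2(\gamma_n)$ define
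\[
R_if=\mathbb E[f(\xi(\phi_i))\mid Z_1,Z_2].
\]
Let $f=\sum_mf^{(m)}$ be the expansion by Hermite degree. The noise operator $Tf(x)=\mathbb Ef(\rho x+\epsilon N)$, with $\rho=\sqrt{1-\epsilon^2}$, multiplies $f^{(m)}$ by $\rho^m$.

Let $\phi_i'$ be an independent copy of $\phi_i$. Given both angles, $\xi(\phi_i)$ and $\xi(\phi_i')$ are standard Gaussian vectors with correlation $\cos(\phi_i-\phi_i')$. Thus
\[
\mathbb E\big(R_i(f-Tf)\big)^2=\sum_{m\ge1}(1-\rho^m)^2\,\mathbb E\cos^m(\phi_i-\phi_i')\,\|f^{(m)}\|_2^2 .
\]
The difference of the angles has density at most $1/(2\alpha)$, and $0\le\cos x\le e^{-x^2/2}$ on its support. So the expectation on the right is at most $C/\sqrt m$. Also $(1-\rho^m)^2\le\min(1,m\epsilon^2)^2\le\epsilon\sqrt m$. We conclude that, for every $n$,
\begin{equation}\label{smooth}
\mathbb E\big(R_i(f-Tf)\big)^2\le C\epsilon\|f\|_2^2 .
\end{equation}

The indicator of a fixed transcript is a product $\prod_if_i(X_i)$ with $f_i\in\{0,1\}$. Given $J$ and $(Z_1,Z_2)$, the data of the four sensors are independent, because their angles and noises are. Given $J$, the transcript therefore has probability
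\[
\mathbb E\Big[\prod_{i\in J}R_iTf_i\prod_{i\notin J}R_if_i\Big].
\]
All factors lie in $[0,1]$. Replacing them one at a time and using \eqref{smooth}, we see that the two values of $J$ give probabilities differing by at most $C\sqrt\epsilon$. There are at most $2^k$ transcripts, so their laws are within $C2^kM^{-1/4}$ in total variation.
\end{proof}

\section{Proof of Lemma \ref{l6}}\label{pD}

\begin{proof}
\textbf{Part 1 (choosing the forms).} For each $S$ take a basis that is orthonormal in $\|\cdot\|_S$. Let $\mathcal K\subset\mathbb R^d$ be the union of these bases. It spans $\mathbb R^d$ and has at most $Cd^s$ elements. Each element is $s$-sparse and has $\Sigma$-norm at most 1.

Choose $v_1,\dots,v_{2d}\in\mathcal K$, with repetitions allowed, to maximize the determinant of $H=\sum_av_av_a^T$. We recall the exchange argument of \cite{Bha}. Since $\sum_av_a^TH^{-1}v_a=d$, some $v=v_a$ has $v^TH^{-1}v\le\frac12$. Replacing $v$ by $u\in\mathcal K$ multiplies the determinant by
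\[
(1-v^TH^{-1}v)(1+u^TH^{-1}u)+(u^TH^{-1}v)^2 .
\]
This is at most 1, so $u^TH^{-1}u\le1$. With $c_a(u)=v_a^TH^{-1}u$ we obtain
\begin{equation}\label{span}
u=\sum_ac_a(u)v_a,\qquad\sum_ac_a(u)^2\le1 .
\end{equation}

\textbf{Part 2 (sending the forms).} Put $q=\zeta/(C_0D\sqrt{1+\tau/n})$ for a large $C_0=C_0(\Delta)$. For each $a$, every sensor $j$ in the support of $v_a$ multiplies its column of $\mathbf X$ by $v_{aj}/q$. It rounds each entry to an adjacent integer, independently and without bias, and obtains $z_{aj}\in\mathbb Z^n$. Let $z_a=\sum_jz_{aj}$ and $e_a=qz_a-\mathbf Xv_a$.

By F1, except with probability $4de^{-\tau}$, every $z_a$ lies in the set $\mathcal Z$ of integer points of norm at most $(2\sqrt n+\sqrt{2\tau})/q+s\sqrt n$. A ball of radius $R\ge\sqrt n$ contains at most $(CR/\sqrt n)^n$ integer points. Since $n\ln(1+\tau/n)\le\tau$,
\[
\log|\mathcal Z|\le C\big(n\log(2D/\zeta)+\tau\big).
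\]

Take a prime $p$ between $|\mathcal Z|^2$ and $2|\mathcal Z|^2$. Distinct points of $\mathcal Z$ remain distinct modulo $p$, and a uniformly random linear map $\mathbb Z^n\to\mathbb Z_p$ merges a given pair with probability $1/p$. So some linear map is injective on $\mathcal Z$. Fix one in advance. Sensor $j$ sends the image of $z_{aj}$, and the sum of these images determines $z_a$. This takes at most $2ds$ messages of $\lceil\log p\rceil$ bits.

\textbf{Part 3 (the error).} For each vector $u$ of the basis belonging to $S$, set $\mathbf A_Su=\sum_ac_a(u)qz_a$, and extend linearly. By \eqref{span}, $\mathbf A_Su-\mathbf Xu=\sum_ac_a(u)e_a$.

Condition on $\mathbf X$. The inner product of this error with a fixed unit vector is a sum of independent centered terms. By \eqref{span}, the squared lengths of their ranges sum to at most $sq^2$. Hoeffding's inequality and a $\frac12$-net of the sphere with at most $5^n$ points give
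\[
\|\mathbf A_Su-\mathbf Xu\|\le Cq\sqrt{n+\tau},
\]
except with probability $e^{-\tau}$. Take a union bound over $\mathcal K$.

For $w$ supported on $S$, the coefficients of $w$ in the basis have absolute sum at most $\sqrt s\,\|w\|_S\le\sqrt s\,D\|w\|_\Sigma$. Hence $\|\mathbf A_Sw-\mathbf Xw\|\le CDq\sqrt{n+\tau}\,\|w\|_\Sigma$, which is at most $\zeta\sqrt n\,\|w\|_\Sigma$ for large $C_0$.
\end{proof}

\section{Proof of Lemma \ref{l7}}\label{pE}

\begin{proof}
\textbf{Part 1 (groups).} Each node is within $1.1r_0$ of its center. Two nodes within distance $r_0$ therefore have centers within $3.2r_0$, and lie in one group. Every link has length at most $4.1r_0<\sqrt2$, so its ends are correlated. Thus each group lies in one connected component of $G$.

If $\sqrt2\sigma_i/\kappa\le r_0$, then $\sigma_i<1$ and $i$ has a neighbor. By Lemma \ref{l2} that neighbor is in the group of $i$. A node alone in its group thus has $c\kappa\le\sigma_i\le1$, which is \eqref{scale}.

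Now fix a larger group, and let $\nu_i$ be the distance from $i$ to the nearest other member. The preceding observation covers small $\sigma_i$, and $\nu_i\le\sqrt2$ covers the rest. Together with \eqref{low} they give
\begin{equation}\label{nu}
\sigma_i\le\nu_i\le16\sigma_i/\kappa .
\end{equation}

\textbf{Part 2 (starting level).} For a member at distance $\delta$ from the leader, coin $\ell$ has heads probability $p_\ell=\frac12(1-\vartheta g(\delta/r_\ell))$. Here $\vartheta=1$, or $\vartheta\in[0.96,1]$ over noisy links. These probabilities increase with $\ell$. They pass $\frac14$ within the searched range, since $M^{-1/2}\le\delta\le\sqrt2$.

The returned index has $p_\ell<\frac38$ and $p_{\ell+1}>\frac18$, so $c\le\delta/r_\ell\le C$. The diameter of the group is between one and two times the largest distance to the leader. Clipping to $[0,L]$ changes $r_\ell$ by a bounded factor. Hence the diameter lies between $cr_{\ell_0}$ and $Cr_{\ell_0}$.

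\textbf{Part 3 (final levels).} A node $i$ leaves level $\ell$, by moving on or by being woken, only if $\nu_i\le3.1r_\ell$. Since $3.1r_L<M^{-1/2}$, no node leaves level $L$, and the procedure ends. Using Part 2 for $\ell=\ell_0$, we also get
\begin{equation}\label{visit}
\nu_i\le Cr_\ell\qquad\text{for every level }\ell\text{ that }i\text{ visits}.
\end{equation}

We claim that $\nu_j\ge0.9r_{\ell_j}$ for all $j$. Otherwise there are members $i\ne j$ with $\delta_{ij}<0.9r_\ell$, where $\ell=\min(\ell_i,\ell_j)$. Name them so that $\ell_j=\ell$. Both visit level $\ell$.
\begin{itemize}
\item If $i$ visits it after $j$, then $i$ wakes $j$, so $\ell$ is not the final level of $j$.
\item If $i$ visits it first, a level-$\ell$ sketch of some node within $1.1r_\ell$ of $i$, possibly $i$ itself, is posted before $j$ arrives. That node is within $2r_\ell$ of $j$, so $j$ does not rest at level $\ell$.
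\end{itemize}
Both cases are contradictions. The claim, \eqref{nu} and \eqref{visit} prove \eqref{scale}.

\textbf{Part 4 (number of sketches).} Let $P_\ell$ be the set of members that post at level $\ell$ in Step 3. Their mutual distances exceed $0.9r_\ell$. Choose an absolute constant $c_1\le0.4$ such that the diameter of the group exceeds $2c_1r_{\ell_0}$. For $j\in P_\ell$, let $Q_j$ be the set of nodes within $c_1r_\ell$ of $j$. At a fixed level these sets are disjoint, and by Part 1 they lie in the group. Every $u\in Q_j$ has $\sigma_u\le Cr_\ell$, by \eqref{low} if $u\ne j$, and by \eqref{nu} and \eqref{visit} if $u=j$.

Some member lies outside $Q_j$, and it is connected to $j$ in $G$. Follow a simple path from $j$ toward it until the path first leaves $Q_j$. The steps have total length more than $c_1r_\ell$. By Lemma \ref{l2}, a step from $u$ has length at most $\sqrt2\sigma_u/\kappa$. Hence $\sum_{u\in Q_j}\sigma_u/r_\ell\ge c_1\kappa/\sqrt2$. Summing over $j$ and $\ell$ gives
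\[
\sum_\ell|P_\ell|\le\frac{\sqrt2}{c_1\kappa}\sum_{u\text{ in the group}}\ \sum_{\ell:\ \sigma_u\le Cr_\ell}\frac{\sigma_u}{r_\ell}.
\]
The inner sum is geometric and at most $2C$. Summing over the groups, and adding at most $d$ sketches from Step 1, completes the proof.
\end{proof}

\end{document}
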